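# BILLIARD ASYMPTOTICS FOR GRADIENT SYSTEMS WITH VANISHING DAMPING AND A SOLID SET OF MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi:\mathbb R^N\to\mathbb R$ be a convex function whose set of minima $S$ is compact with nonempty interior. We study the inclusion $\ddot x+\gamma(t)\dot x+\partial\Phi(x)\ni0$, where $\gamma$ is continuous, nonincreasing and tends to $0$, and $\Gamma(t)=\int_0^t\gamma\to+\infty$. For $\gamma(t)=\alpha/(t+1)$ with $0<\alpha\le1$, every nonstationary solution is asymptotic, after a change of time, to the elastic billiard in $S$, and its energy is $t^{-2\alpha+o(1)}$. If $\Phi$ grows at least quadratically near $S$, then for every admissible $\gamma$ nonstationary solutions have energy equivalent to $Ce^{-2\Gamma}$. They converge if $\int_0^\infty e^{-\Gamma}<+\infty$ and are asymptotic to the billiard otherwise. In both billiard regimes, almost every solution accumulates at every point of $S$, provided that almost every billiard orbit is equidistributed, $\nabla\Phi$ is locally Lipschitz, and $\Phi$ satisfies a weak growth condition. Finally, all solutions converge for all convex potentials with set of minima $S$ if and only if $L(t)=e^{\Gamma(t)}\int_t^\infty e^{-\Gamma}$ is finite and $L(t)^2=O(\int_0^tL)$. For such sets $S$, a question of Cabot, Engler and Gadat thus has a positive answer under quadratic growth and a negative answer in general.

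## 1. Introduction

A free particle subject to a viscous friction $\gamma(t)\ge0$ has velocity $e^{-\Gamma(t)}\dot x(0)$, where $\Gamma(t)=\int_0^t\gamma$. If it moves at all, it converges exactly when

$$\int_0^{\infty}e^{-\Gamma(t)}\,dt<+\infty. \tag{1.1}$$

Let us add a convex potential $\Phi:\mathbb R^N\to\mathbb R$, with $\min\Phi=0$ and $S=\operatorname{argmin}\Phi$:

$$\ddot x(t)+\gamma(t)\dot x(t)+\partial\Phi(x(t))\ni0,\qquad t\ge0. \tag{E}$$

Cabot and Thibault [10, Theorem 7.6], extending a result of Cabot, Engler and Gadat [8], proved that when (1.1) fails, no nonstationary solution converges to a point $\bar x\in S$ satisfying the obtuseness condition

$$-N_S(\bar x)\subset\operatorname{int}(T_S(\bar x))\cup\{0\}. \tag{1.2}$$

Here $N_S$ and $T_S$ are the normal and tangent cones. Their proof uses their formula

$$N_S(\bar x)=\limsup_{x\to\bar x}\mathbb R_+\partial\Phi(x). \tag{1.3}$$

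Condition (1.2) forces $\operatorname{int}S\ne\emptyset$, but it already fails at the corners of a square. Three questions arise. Is obtuseness needed? What does a trajectory do when it does not converge? And is (1.1) sufficient for convergence, as asked in [8, Section 4]?

Most later work concerns $\gamma(t)=\alpha/t$, the continuous model of Nesterov's method. Solutions converge if $\alpha>3$ [3, 14] or $\alpha=3$ [11]. For $\alpha<3$, Morteza [15] constructed divergent solutions with $S$ a segment in the plane. He also proved that bounded solutions converge when $\alpha>1$ and $\operatorname{int}S\neq\emptyset$ [15, Proposition 3.3]. For general damping, Attouch and Cabot [1] introduced

$$L(t)=e^{\Gamma(t)}\int_t^\infty e^{-\Gamma}$$

and obtained convergence for smooth convex potentials when $\sup\gamma L<3/2$. In dimension one, convergence is proved in [9] under quadratic growth and a condition slightly stronger than (1.1).

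We first show that the right hypothesis in the nonconvergence theorem is just $\operatorname{int}S\ne\emptyset$ (Theorem 3.1). For all the other results we assume:

- $(H_S)$ The set $S$ is compact with nonempty interior.
- $(H_\gamma)$ The continuous function $\gamma$ is nonincreasing, $\gamma(t)\to0$ and $\Gamma(t)\to+\infty$.

Our description of the trajectories requires, in addition, either one of the following conditions:

- (A) The function $\gamma e^{\Gamma}$ is bounded.
- (B) There is $\mu>0$ such that $\Phi\ge\mu\,d(\cdot,S)^2$ near $S$.

Condition (A) covers $\gamma(t)=\alpha/(t+1)$ for $0<\alpha\le1$ and puts no restriction on $\Phi$. Condition (B) puts none on $\gamma$. In both cases the energy $E=\frac12|\dot x|^2+\Phi(x)$ of a nonstationary solution satisfies

$$E(t)=e^{-(2+o(1))\Gamma(t)} \tag{1.4}$$

(Theorem 4.1). For $\gamma(t)=\alpha/(t+1)$, the exponent $2\alpha$ is three times the one in the estimate $\Phi(x(t))=O(t^{-2\alpha/3})$, known for general convex functions and $\alpha\le3$ [4]. Under (B) we obtain $E\sim Ce^{-2\Gamma}$. It follows that (1.1) is then necessary and sufficient for a nonstationary solution to converge, in every dimension (Corollary 4.3).

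The main result describes the motion when (A) or (B) holds and (1.1) fails. Formula (1.3) says that the force becomes normal to $S$. We prove that, with a clock asymptotic to arc length, *the trajectory becomes an elastic billiard motion in $S$*: its late translates are relatively compact, and all their limits are billiard trajectories (Theorem 5.1).

The statistics of (E) are then governed by the ergodic theory of the billiard (Theorem 6.1). Suppose also that $\nabla\Phi$ is locally Lipschitz and that $\Phi$ satisfies the weak growth condition (4.1), as every semialgebraic potential does. If $S$ is, for example, a box, a rational polygon or a stadium, then almost every solution accumulates at every point of $S$. Moreover, time averages in the clock $\int_0^te^{-\Gamma}$ converge in probability to the uniform average over $S$.

Finally we drop (A) and (B). For any fixed $S$ satisfying $(H_S)$, all solutions converge for all convex potentials with set of minima $S$ if and only if (1.1) holds and

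$$L(t)^2=O\Big(\int_0^tL\Big)\quad\text{as }t\to+\infty \tag{1.5}$$

(Theorem 7.1). In particular, (1.1) alone is not sufficient, even on the line.

Section 2 collects preliminary facts. Sections 3, 4 and 5 treat nonconvergence, the energy and the billiard limit. Section 6 concerns equidistribution, and Section 7 establishes the criterion (1.5).

## 2. Notation and preliminary results

Throughout, $\Phi:\mathbb R^N\to\mathbb R$ is convex with $\min\Phi=0$, and $\gamma\in\mathcal C(\mathbb R_+,\mathbb R_+)$. We write $d_S$ for the distance to $S$ and $\mathbb B$ for the closed unit ball. Constants $C$ may change from line to line and may depend on the solution.

A solution is a map $x\in W^{2,1}_{loc}(\mathbb R_+,\mathbb R^N)$ such that $g:=-\ddot x-\gamma\dot x\in\partial\Phi(x)$ almost everywhere. Its set of cluster points as $t\to+\infty$ is denoted by $\omega(x)$. The function $\Phi\circ x$ is locally Lipschitz, and the subgradient inequality shows that its derivative is $\langle g,\dot x\rangle$ almost everywhere. Setting $H=e^{2\Gamma}E$, we find as in [8] that

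$$\dot E=-\gamma|\dot x|^2\le0,\qquad \dot H=2\gamma e^{2\Gamma}\Phi(x)\ge0. \tag{2.1}$$

Hence $x$ is nonstationary if and only if $H(0)>0$. We put $H_\infty=\lim_{t\to+\infty} H(t)\in[0,+\infty]$. For $h=\frac12|x-z|^2$, with $z$ fixed, we have

$$\ddot h+\gamma\dot h=|\dot x|^2-\langle g,x-z\rangle. \tag{2.2}$$

Let $s(t)=\int_0^te^{-\Gamma}$, and define $X$ and $a$ by $X(s(t))=x(t)$ and $a(s(t))=e^{2\Gamma(t)}$. Then

$$X'=e^\Gamma\dot x,\qquad X''=-ag,\qquad H=\tfrac12|X'|^2+a\,\Phi(X). \tag{2.3}$$

The following inequalities are the usual way to exploit an interior minimum point; see [6, 3, 15].

**Lemma 2.1.** *Let $g\in\partial\Phi(x)$. Then $\Phi(x)\le d_S(x)|g|$. If $z+r\mathbb B\subset S$ with $r\ge0$, then $\langle g,x-z\rangle\ge\Phi(x)+r|g|$.*

*Proof.* We have $\Phi(x)\le\langle g,x-w\rangle$ for every $w\in S$. Take for $w$ the projection of $x$ on $S$, or minimize over $w\in z+r\mathbb B$. □

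If $S$ is compact, so are all sublevel sets of $\Phi$. Then $x$ and $\dot x$ are bounded, and the nondecreasing function

$$\rho(\lambda)=\max\{d_S(q):\Phi(q)\le\lambda\}$$

tends to $0$ as $\lambda\downarrow0$. The next lemma is the nonsmooth form of [8, Corollary 3.1].

**Lemma 2.2.** *If $S$ is compact and $(H_\gamma)$ holds, then $E(t)\to0$ and $d_S(x(t))\to0$.*

*Proof.* Take $z\in S$. By (2.2) and Lemma 2.1,

$$\gamma E\le\tfrac32\gamma|\dot x|^2-\gamma\ddot h-\gamma^2\dot h.$$

The first term on the right is integrable by (2.1). The integrals of the other two over $[0,T]$ are bounded in $T$ by the second mean value theorem, since $\gamma$ is nonincreasing and $h,\dot h$ are bounded. Thus $\int_0^\infty\gamma E<+\infty$. Since $E$ is nonincreasing and $\Gamma\to+\infty$, we get $E\to0$. Finally, $d_S(x)\le\rho(E)$. □

For the rest of this section assume $(H_S)$. We use the notion of elastic motion from [16, 2], which makes sense at corners and allows gliding along the boundary.

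**Definition 2.3.** A *billiard trajectory* in $S$ is a Lipschitz map $y:\mathbb R\to S$ such that $|y'|=1$ almost everywhere, $y''$ is a Radon measure, and the measure $\langle w-y,y''\rangle$ is nonnegative for every $w\in S$.

Letting $w$ run through a countable dense subset of $S$, we see that the density of $-y''$ with respect to $|y''|$ lies in $N_S(y)$. In particular, $y$ is affine on every interval on which it stays in $\operatorname{int}S$.

A boundary point $q$ is *smooth* if $N_S(q)=\mathbb R_+n(q)$ for a unit vector $n(q)$. A chord through $\operatorname{int}S$ that arrives at such a point with velocity $v$ satisfies $\langle v,n\rangle>0$. The reflected velocity $v-2\langle v,n\rangle n$ then belongs to $\operatorname{int}T_S(q)$.

Let $\mathcal R$ be the set of $\zeta=(q,v)\in\operatorname{int}S\times(\mathbb R^N\setminus\{0\})$ for which the broken line obtained by successive reflections, forward and backward, meets only smooth boundary points and has finitely many impacts in bounded time. We denote this motion, of speed $|v|$, by $\beta_\zeta$. The following facts are classical for smooth tables. We give the argument for a general convex body.

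**Lemma 2.4.**

(i) *The set $\mathcal R$ has full measure in $S\times\mathbb R^N$, and the flow $\zeta\mapsto(\beta_\zeta(\tau),\beta'_\zeta(\tau))$ preserves the product measure on $S\times\mathbb S^{N-1}$.*

(ii) *For every $T>0$, the map $\zeta\mapsto\beta_\zeta$ is continuous from $\mathcal R$ into $\mathcal C([0,T],\mathbb R^N)$.*

(iii) *A billiard trajectory $y$ with $\zeta=(y(0),y'(0))\in\mathcal R$ coincides with $\beta_\zeta$ on $\mathbb R_+$.*

*Proof.* (i) The oriented lines $\xi+\mathbb Rv$, with $|v|=1$ and $\xi\perp v$, that meet $\operatorname{int}S$ carry the finite measure $d\xi\,dv$. Nonsmooth boundary points form an $\mathcal H^{N-1}$-null set. By the area formula, this measure equals $|\langle v,n(q)\rangle|\,d\mathcal H^{N-1}(q)\,dv$ in terms of either endpoint $q$ of the chord. That expression is invariant under reflection. So the map sending a chord to the next one is defined almost everywhere, invertible and measure preserving. By Poincaré recurrence, the sum of the successive chord lengths diverges almost everywhere, in both directions. The flow is the suspension of this map under the chord length.

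(ii) The endpoints of a chord through $\operatorname{int}S$ depend continuously on its line, and $n$ is continuous on the set of smooth points. Use induction on the number of impacts.

(iii) The two motions agree up to the first impact. There, the one-sided velocities of $y$ satisfy

$$|v_\pm|=1,\qquad v_+-v_-\in-\mathbb R_+n,\qquad \langle v_+,n\rangle\le0<\langle v_-,n\rangle.$$

Hence $v_+$ is the reflection of $v_-$. Since $v_+$ is interior to the tangent cone, $y$ immediately reenters $\operatorname{int}S$, and the argument can be repeated. □

## 3. Nonconvergence without an obtuseness condition

The theorem of this section needs neither $(H_S)$ nor $(H_\gamma)$.

**Theorem 3.1.** *Assume that $\int_0^\infty e^{-\Gamma}=+\infty$, and let $x$ be a bounded nonstationary solution of* (E). *Then no translate of $\omega(x)$ is contained in $\operatorname{int}S$. In particular, if $\operatorname{int}S\ne\emptyset$, no nonstationary solution converges.*

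*Proof.* The map $X$ is defined on all of $\mathbb R_+$. Suppose that $\omega(x)+u\subset\operatorname{int}S$. By compactness, there are $r>0$ and $s_0$ such that $X(s)+u+r\mathbb B\subset S$ for $s\ge s_0$. Lemma 2.1, applied with $z=X(s)+u$, and (2.3) give

$$\langle X,u\rangle''\ge a\,\Phi(X)+r|X''|\quad\text{a.e. on }[s_0,+\infty[.$$

The function $\langle X,u\rangle$ is therefore convex and bounded on a half-line, so its second derivative is integrable. Hence $|X''|$ and $a\,\Phi(X)$ are integrable. It follows that $X'$ has a limit, which is $0$ because $X$ is bounded, and that $\liminf a\,\Phi(X)=0$. Thus $\liminf H=0$, which contradicts $H\ge H(0)>0$. □

The same obstruction to translation is known for closed billiard orbits [5].

*Remark 3.2.* The interior condition cannot be weakened. Let $S$ be closed and convex with empty interior, let $\bar x\in S$, and let $e$ be a unit vector orthogonal to $S-\bar x$. For $\Phi=\frac12d_S^2$, the map $\bar x+u(t)e$ solves (E) whenever $\ddot u+\gamma\dot u+u=0$. Under $(H_\gamma)$ it converges to $\bar x$, by Lemma 2.2 applied to the potential $u^2/2$.

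## 4. An asymptotic formula for the energy

By (2.1), the energy never decays faster than $e^{-2\Gamma}$. We show that this exponent is attained. Consider the growth condition

$$\int_0^1\rho(\lambda)\,\frac{d\lambda}{\lambda}<+\infty. \tag{4.1}$$

It holds if $\Phi\ge\mu d_S^{\,p}$ near $S$ for some $\mu,p>0$. This includes (B) and, by the Łojasiewicz inequality, every semialgebraic $\Phi$ with compact $S$.

**Theorem 4.1.** *Assume $(H_S)$, $(H_\gamma)$, and either* (A) *or* (B). *Then every nonstationary solution satisfies* (1.4). *If* (4.1) *holds, then $0<H_\infty<+\infty$, so that*

$$E(t)\sim H_\infty e^{-2\Gamma(t)}.$$

*Proof.* We use a clock that depends on the solution:

$$\ell(t)=\int_0^t\sqrt{2E},\qquad \ell_\infty=\lim_{t\to+\infty}\ell(t),\qquad y(\ell(t))=x(t). \tag{4.2}$$

Put

$$b=\frac{\gamma}{\sqrt{2E}},\qquad\psi=\frac{\Phi(x)}{E},\qquad F=\frac{g}{2E}.$$

We regard all quantities as functions of $\sigma=\ell(t)$, and a prime now denotes $d/d\sigma$. Differentiating $y'=\dot x/\sqrt{2E}$ and using (2.1), we obtain

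$$|y'|^2=1-\psi,\qquad y''=-F-b\psi\,y',\qquad\Gamma'=b,\qquad(\log H)'=2b\psi. \tag{4.3}$$

In these variables the friction is multiplied by $\psi$, so it acts only outside $S$.

Set $\theta(\lambda)=\sqrt{\lambda/\mu}$ if (B) holds, and $\theta=\rho$ otherwise. Let $\varepsilon=b\,\theta(E)$. For large $t$ we have $d_S(x)\le\theta(E)$, and Lemma 2.1 yields

$$\psi\le2\theta(E)|F|,\qquad b\psi\le2\varepsilon|F|. \tag{4.4}$$

We need three further estimates.

**Lemma 4.2.** *There are $\sigma_0<\ell_\infty$ and $C>0$ such that* (4.4) *holds beyond $\sigma_0$ and:*

(i) *$\varepsilon(\sigma)\to0$ as $\sigma\to\ell_\infty$;*

(ii) *$\varepsilon(\sigma_2)\le C\varepsilon(\sigma_1)$ whenever $\sigma_1\le\sigma_2\le\sigma_1+2$;*

(iii) *$\int_I|F|\le C$ for every interval $I\subset[\sigma_0,\ell_\infty[$ of length at most $1$.*

*Proof of Lemma 4.2.* Under (B) we have $\varepsilon=\gamma/\sqrt{2\mu}$, which gives (i) and (ii).

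Under (A), the function $b=\gamma e^\Gamma/\sqrt{2H}$ is bounded by some $b_0$, so (i) follows from Lemma 2.2. The function $\varepsilon e^{-\Gamma}=\gamma\,\theta(E)/\sqrt{2H}$ is nonincreasing, and $\Gamma'\le b_0$. This gives (ii) with $C=e^{2b_0}$.

For (iii), choose $z+r\mathbb B\subset S$ with $r>0$, and let $R=\sup|y-z|$. By (4.3), (4.4) and Lemma 2.1,

$$\langle y',y-z\rangle'\le1-r|F|+Rb\psi\le1-(r-2R\varepsilon)|F|.$$

Take $\sigma_0$ beyond which (4.4) holds and $2R\varepsilon\le r/2$. Since $|\langle y',y-z\rangle|\le R$, integration gives $\int_I|F|\le2(1+2R)/r$. □

We return to the theorem. If $\ell_\infty<+\infty$, then $F$ is integrable by (iii). So is $b\psi$, and $H$ is bounded. Both assertions follow in this case.

If $\ell_\infty=+\infty$, let $I_k=[\sigma_0+k,\sigma_0+k+1]$. For $k\ge1$, (4.4) and the lemma give

$$\int_{I_k}b\psi\le C\sup_{I_k}\varepsilon\le C\int_{I_{k-1}}\varepsilon.$$

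We sum these inequalities and use $\varepsilon\,d\sigma=\gamma\,\theta(E)\,dt$ to obtain

$$\log H(0)\le\log H(t)\le C+C\int_0^t\gamma\,\theta(E). \tag{4.5}$$

Since $\theta(E)\to0$, we get $\log H=o(\Gamma)$, which is (1.4). In particular $E\le e^{-\Gamma}$ for large $t$. The right side of (4.5) is therefore at most

$$C+C\int_0^\infty\gamma\,\theta(e^{-\Gamma})=C+C\int_0^1\theta(\lambda)\frac{d\lambda}\lambda,$$

which is finite under (4.1). □

We can now answer the question of [8] for potentials with quadratic growth.

**Corollary 4.3.** *Assume $(H_S)$, $(H_\gamma)$ and* (B). *A nonstationary solution converges if and only if* (1.1) *holds. In that case it has finite length, and there are $x_\infty\in S$ and $v_\infty\neq0$ such that*

$$x(t)=x_\infty-(v_\infty+o(1))\int_t^\infty e^{-\Gamma}.$$

*Proof.* Necessity is Theorem 3.1. Assume (1.1). Then $|\dot x|\le\sqrt{2E}\le\sqrt{2H_\infty}\,e^{-\Gamma}$, so the length and $\ell_\infty$ are finite. The vector $v=e^\Gamma\dot x$ satisfies $|\dot v|\,dt=\sqrt{2H}\,|F|\,d\sigma$. By Lemma 4.2(iii), it has a limit $v_\infty$.

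If $v_\infty=0$, then $\psi=1-|v|^2/(2H)\to1$. Since $\frac d{dt}\log H=2\gamma\psi$, this would make $H$ unbounded. Hence $v_\infty\ne0$, and it remains to integrate $\dot x=e^{-\Gamma}v$. □

## 5. Passage to the billiard limit

Elastic shocks are known to arise as limits of penalized problems on a fixed time interval [16, 2], and the compactness argument below is of that type. Here the potential is fixed and the limit is taken along a single solution. The bounds that make this possible come from Lemma 4.2.

Note that (A) implies $e^{\Gamma(t)}\le1+Ct$, and hence the failure of (1.1).

**Theorem 5.1.** *Assume $(H_S)$, $(H_\gamma)$, either* (A) *or* (B), *and $\int_0^\infty e^{-\Gamma}=+\infty$. Let $x$ be a nonstationary solution, and define $\ell$ and $y$ by* (4.2).

(i) *We have $\ell(t)\to+\infty$ and $\int_0^t|\dot x|\sim\ell(t)$.*

(ii) *Every sequence $\sigma_n\to+\infty$ has a subsequence along which $y(\sigma_n+\cdot)$ converges to a billiard trajectory in $S$. The convergence is locally uniform on $\mathbb R$, and the derivatives converge in $L^1_{loc}$.*

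(iii) *The set $\omega(x)$ is a union of complete billiard trajectories.*

*Proof.* We have $\ell(t)\ge\sqrt{2H(0)}\,s(t)\to+\infty$. By (4.4) and Lemma 4.2,

$$\int_\sigma^{\sigma+1}(\psi+b\psi)\to0\quad\text{and}\quad\int_\sigma^{\sigma+1}|y''|=O(1)\qquad\text{as }\sigma\to+\infty. \tag{5.1}$$

Since $1-\psi\le|y'|\le1$, assertion (i) follows.

The maps $y_n=y(\sigma_n+\cdot)$ are uniformly bounded and $1$-Lipschitz. By (5.1), their derivatives have uniformly bounded variation on each compact interval. The theorems of Ascoli and Helly give a subsequence and a map $\bar y$ such that $y_n\to\bar y$ locally uniformly, $y_n'\to\bar y'$ in $L^1_{loc}$, and $y_n''\to\bar y''$ weakly as Radon measures.

Lemma 2.2 shows that $\bar y$ takes its values in $S$. The identity $|y'|^2=1-\psi$ and (5.1) show that $|\bar y'|=1$ almost everywhere. For $w\in S$ we have $\langle F,y-w\rangle\ge0$, and so, by (4.3),

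$$\langle w-y,y''\rangle\ge-Cb\psi.$$

Translate this inequality by $\sigma_n$ and integrate it against a nonnegative continuous function with compact support. The right side tends to $0$ by (5.1). The left side passes to the limit because $y_n$ converges locally uniformly. Thus $\langle w-\bar y,\bar y''\rangle\ge0$, which proves (ii).

For (iii), let $q\in\omega(x)$ and choose $\sigma_n\to+\infty$ with $y(\sigma_n)\to q$. The limit $\bar y$ passes through $q$ and takes all its values in $\omega(x)$. □

## 6. Application to the distribution of the trajectories

For a bounded continuous function $f:\mathbb R^N\to\mathbb R$, set

$$\bar f=\frac1{\operatorname{vol}S}\int_Sf,\qquad M_Tf(\zeta)=\frac1T\int_0^Tf(\beta_\zeta(\tau))\,d\tau\quad(\zeta\in\mathcal R),$$

and let $M_Tf=0$ outside $\mathcal R$. We call $S$ *equidistributing* if $M_Tf\to\bar f$ almost everywhere on $\mathcal R$ for every such $f$.

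Rectangular boxes are equidistributing, by unfolding and Weyl's theorem. So is the stadium, whose billiard flow is ergodic [7]. So is every convex polygon whose angles are rational multiples of $\pi$, since the flow in almost every direction is uniquely ergodic on the associated invariant surface [12].

We now choose $(x(0),\dot x(0))$ according to a probability measure $\mathbb P$ on $\mathbb R^{2N}$, with expectation $\mathbb E$. We use the clock $s$ of (2.3), which is common to all solutions.

**Theorem 6.1.** *Assume $(H_S)$, $(H_\gamma)$, either* (A) *or* (B), *and $\int_0^\infty e^{-\Gamma}=+\infty$. Assume also that* (4.1) *holds and that $\Phi$ has a locally Lipschitz gradient. The following are equivalent:*

(i) *The set $S$ is equidistributing.*

(ii) *For every absolutely continuous $\mathbb P$ and every bounded continuous $f$,*

$$\lim_{T\to+\infty}\ \sup_{s\ge0}\ \mathbb E\,\Big|\frac1T\int_s^{s+T}f(X)-\bar f\Big|=0.$$

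*When these conditions hold, we also have:*

(iii) *$\omega(x)=S$ for Lebesgue almost every initial condition.*

(iv) *For every absolutely continuous $\mathbb P$, the law of $X(s)$ converges weakly to the uniform distribution on $S$, as $s\to+\infty$ in a set of density one.*

The proof rests on two lemmas, stated under the assumptions of the theorem. Let $Z_s$ be the map sending the initial condition to $(X(s),X'(s))$. By (2.1), solutions do not blow up in either direction of time. The system (2.3) is locally Lipschitz and divergence free in $(X,X')$. Hence $Z_s$ is a volume-preserving homeomorphism of $\mathbb R^{2N}$.

For $\lambda>0$ put

$$\Omega_s(\lambda)=\{(q,v):\tfrac12|v|^2+a(s)\Phi(q)\le\lambda\},\qquad\Omega(\lambda)=S\times\sqrt{2\lambda}\,\mathbb B,$$

and let $\mathcal I(\lambda)$ be the set of initial conditions for which $H_\infty\le\lambda$.

**Lemma 6.2.** *We have $\operatorname{vol}\mathcal I(\lambda)=\operatorname{vol}\Omega(\lambda)$, and the volume of the symmetric difference of $Z_s(\mathcal I(\lambda))$ and $\Omega(\lambda)$ tends to $0$ as $s\to+\infty$.*

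*Proof.* The compact sets $\Omega_s(\lambda)$ decrease to $\Omega(\lambda)$. Since $H$ is nondecreasing along solutions, the sets $Z_s^{-1}(\Omega_s(\lambda))$ decrease to $\mathcal I(\lambda)$. This gives the equality of volumes. Both $Z_s(\mathcal I(\lambda))$ and $\Omega(\lambda)$ are contained in $\Omega_s(\lambda)$, whose volume tends to their common volume. □

**Lemma 6.3.**

(a) *If $\mathbb P$ is absolutely continuous and $\delta>0$, there is a compact set $\mathcal K\subset\mathcal R$ such that $\mathbb P(Z_s\notin\mathcal K)<\delta$ for all large $s$.*

(b) *For every compact $\mathcal K\subset\mathcal R$, every $T>0$ and every initial condition,*

$$\mathbf 1_{\mathcal K}(Z_s)\sup_{0\le\tau\le T}|X(s+\tau)-\beta_{Z_s}(\tau)|\to0\quad\text{as }s\to+\infty.$$

*Proof.* (a) By Theorem 4.1, we can choose $\lambda$ with $\mathbb P(H_\infty>\lambda)<\delta/2$. Choose $\eta>0$ such that sets of volume less than $\eta$ have probability less than $\delta/2$. By Lemma 2.4(i), there is a compact $\mathcal K\subset\mathcal R$ with $\operatorname{vol}(\Omega(\lambda)\setminus\mathcal K)<\eta$. For large $s$, the set $Z_s^{-1}(\Omega_s(\lambda)\setminus\mathcal K)$ also has volume less than $\eta$. It contains every point of $\mathcal I(\lambda)$ that $Z_s$ sends outside $\mathcal K$.

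(b) It suffices to consider a sequence $s_n\to+\infty$ such that $Z_{s_n}\in\mathcal K$ and $Z_{s_n}\to\zeta=(q,v)$, and to prove the convergence along a subsequence. The solution is then nonstationary, and

$$d\ell/ds=\sqrt{2H}\to c:=\sqrt{2H_\infty}\in\,]0,+\infty[.$$

By Theorem 5.1, a subsequence of $X(s_n+\tau)$ converges locally uniformly to $\bar y(c\tau)$, where $\bar y$ is a billiard trajectory. Since $q\in\operatorname{int}S$, the maps $X(s_n+\cdot)$ are affine on a fixed neighborhood of $0$. Hence $\bar y(0)=q$ and $c\bar y'(0)=v$. Lemma 2.4(iii) gives $\bar y(c\tau)=\beta_\zeta(\tau)$ for $\tau\ge0$. By Lemma 2.4(ii), $\beta_{Z_{s_n}}$ has the same limit. □

*Proof of Theorem 6.1.* We may assume that $\bar f=0$ and $|f|\le1$. Write $m(s,T)$ for the expectation in (ii). By Lemma 6.3 and dominated convergence, for each fixed $T$,

$$m(s,T)-\mathbb E|M_Tf(Z_s)|\to0\quad\text{as }s\to+\infty. \tag{6.1}$$

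(i)⇒(ii). Given $\delta>0$, take $\mathcal K$ from Lemma 6.3(a), and let $\mathcal K_T=\{\zeta\in\mathcal K:|M_Tf(\zeta)|>\delta\}$. For large $s$,

$$\mathbb E|M_Tf(Z_s)|\le2\delta+\mathbb P(Z_s\in\mathcal K_T).$$

By (i), $\operatorname{vol}\mathcal K_T\to0$ as $T\to+\infty$. Since $Z_s$ preserves volume, the last probability tends to $0$ uniformly in $s$. So there are $T_0$ and $s_0$ with $m(s,T_0)\le3\delta$ for $s\ge s_0$. Cutting $[s,s+T]$ into intervals of length $T_0$ gives

$$m(s,T)\le3\delta+(s_0+T_0)/T\quad\text{for every }s\ge0.$$

(ii)⇒(i). Let $\mathbb P$ be uniform on $\mathcal I(1)$. By (6.1) and Lemma 6.2, $m(s,T)$ tends to the mean of $|M_Tf|$ over $\Omega(1)$ as $s\to+\infty$. Thus $M_Tf\to0$ in $L^1(\Omega(1))$. By Birkhoff's theorem, $M_Tf$ has a limit almost everywhere, and this limit does not depend on the speed. It is therefore $0$ almost everywhere on $\mathcal R$.

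(iii). Let $\mathbb P$ be Gaussian. Given an open ball $U\subset S$, apply (ii) to a nonzero continuous $f\ge0$ supported in $U$. Along a sequence $T_k\to+\infty$, the averages over $[0,T_k]$ converge almost surely to a positive number. Hence almost every solution visits $U$ at arbitrarily large times. Using countably many balls, we get $S\subset\omega(x)$. The reverse inclusion follows from Lemma 2.2.

(iv). Suppose again that $\bar f=0$, and let $\tilde X$ be an independent copy of $X$. Then

$$\frac1T\int_0^T(\mathbb Ef(X))^2=\mathbb E\Big[\frac1T\int_0^Tf(X)f(\tilde X)\Big].$$

Apply the proof of (i)⇒(ii) to the pair $(X,\tilde X)$, with $\mathbb P\otimes\mathbb P$ and $\mathcal K\times\mathcal K$. It shows that the right side tends to $0$, provided that

$$G_T(\zeta,\tilde\zeta)=\frac1T\int_0^Tf(\beta_\zeta(\tau))f(\beta_{\tilde\zeta}(\tau))\,d\tau$$

tends to $0$ in measure on $\mathcal K\times\mathcal K$.

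To check this we average over the speeds, an idea of Kozlov and Treshchev [13]. Let $\nu$ be the spectral measure of $f$ for the unit-speed billiard flow. By (i), $\nu(\{0\})=0$. For fixed speeds $c,\tilde c$, the squared norm of $G_T$ in $L^2((S\times\mathbb S^{N-1})^2)$ is

$$\iint\Big|\frac1T\int_0^Te^{i\tau(c\xi+\tilde c\tilde\xi)}d\tau\Big|^2d\nu(\xi)\,d\nu(\tilde\xi).$$

It tends to $(\nu\otimes\nu)\{c\xi+\tilde c\tilde\xi=0\}$, which vanishes for almost every $(c,\tilde c)$ by Fubini's theorem. Integrating over bounded speeds gives $G_T\to0$ in $L^2(\mathcal K\times\mathcal K)$.

Now take a sequence $(f_k)$ dense in the unit ball of $\mathcal C_0(\mathbb R^N)$. We have shown that the Cesàro means of $\sum_k2^{-k}|\mathbb Ef_k(X(s))-\bar f_k|^2$ tend to $0$. This function therefore tends to $0$ along a set of density one, which proves (iv). □

*Remark 6.4.* For an equidistributing $S$, (ii) shows that $\frac1T\int_0^TX$ converges in probability to the centroid of $S$. Some hypothesis on $S$ is needed in (iii). If $S$ is a disc and $\Phi$ is radial, then $X\wedge X'$ is constant and $X'$ is bounded, so almost every solution stays away from the center.

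*Remark 6.5.* Condition (4.1) serves only to ensure that $H_\infty<+\infty$. Without it, the proof applies to measures $\mathbb P$ carried by $\{H_\infty<+\infty\}$, a set of infinite volume by Lemma 6.2. We do not decide whether (4.1) can be omitted, nor whether the averages in (ii) converge almost surely.

## 7. The exact convergence criterion without a growth condition

**Theorem 7.1.** *Let $S\subset\mathbb R^N$ be a compact convex set with nonempty interior, and let $\gamma$ satisfy $(H_\gamma)$. The following are equivalent:*

(i) *Conditions* (1.1) *and* (1.5) *hold.*

(ii) *For every convex $\Phi$ with $\operatorname{argmin}\Phi=S$, every solution of* (E) *has finite length.*

(iii) *For every convex $\Phi$ with Lipschitz gradient and $\operatorname{argmin}\Phi=S$, every solution of* (E) *converges.*

Clearly (ii) implies (iii). By Theorem 3.1 applied to $d_S^2$, (iii) implies (1.1). We therefore assume (1.1) from now on and set

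$$\Sigma(t)=\int_t^\infty e^{-\Gamma},\qquad K(t)=e^{-\Gamma(t)}\int_0^te^\Gamma,\qquad D(t)=\int_0^tK,\qquad Q(t)=\int_0^tL.$$

We have $\dot L=\gamma L-1$ and $\dot K=1-\gamma K$. Since $\gamma$ is nonincreasing, $\gamma K\le1\le\gamma L$. So $K$ and $L$ are nondecreasing, $K\le L$, and $D\to+\infty$. Differentiation also gives

$$Q=D+KL,\qquad K^2\le2D. \tag{7.1}$$

A particle pushed from rest by a unit force covers the distance $D(t)$ by time $t$. If it is then released, it covers $Q(t)$ in all. Condition (1.5) says that these distances are comparable.

**Lemma 7.2.** *Condition* (1.5) *holds if and only if $Q=O(D)$.*

*Proof.* If $L^2\le CQ$, then (7.1) gives $Q\le D+\sqrt{2CDQ}\le(1+C)D+Q/2$.

Conversely, suppose that $Q\le CD$ for large $t$. Then $L\dot D\le CD$, and the monotonicity of $L$ gives $D(t+L(t))\le e^CD(t)$. Therefore

$$L(t)^2\le Q(t+L(t))\le Ce^CD(t)\le Ce^CQ(t).\qquad\square$$

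### 7.1. Sufficiency

We use a Lyapunov function of the kind found in [1] and [15, Proposition 3.3]. The new ingredient is the weight given to the energy, which allows $\gamma L$ to be unbounded.

**Lemma 7.3.** *Under* (1.5), *there is a locally Lipschitz function $W$ on $[1,+\infty[$ such that, almost everywhere,*

$$W\ge2L^2,\qquad\dot W\le CL,\qquad2\gamma W-\dot W\ge4L.$$

*Proof.* By Lemma 7.2, there is $C_0\ge1$ with $Q\le C_0D$ and $L^2\le C_0D$ on $[1,+\infty[$. Let $J=Q/K$. Then $J\ge L$ and, by (7.1),

$$\dot J=\gamma J-D/K^2\le\gamma J-\tfrac12.$$

Put $c_0=C_0^{-3}$ and $W_0=\min\{D,c_0J^2\}$, so that $W_0\ge c_0L^2$. Almost everywhere, $\dot W_0$ is the derivative of a function that attains this minimum.

Where $W_0=c_0J^2$, we have $c_0J^2\le Q=JK$, that is, $c_0J\le K$. Hence

$$2\gamma W_0-\dot W_0\ge c_0J\ge c_0L,\qquad\dot W_0\le2\gamma K^2/c_0\le2L/c_0.$$

Where $W_0=D$, we have $K^2\le c_0Q^2/D\le D/C_0$, and thus $KL\le D$. Hence $\dot W_0=K\le L$ and

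$$2\gamma W_0-\dot W_0\ge2D/L-K\ge D/L\ge L/C_0.$$

A sufficiently large multiple of $W_0$ has the required properties. □

*Proof of (i)⇒(ii).* Choose $z+r\mathbb B\subset S$ with $r>0$. Let $h=\frac12|x-z|^2$ and $V=WE+h+L\dot h$. Since $W\ge2L^2$, we have $V\ge0$. By (2.1), (2.2) and Lemma 2.1,

$$\begin{aligned}\dot V&=\dot W\,\Phi(x)-\tfrac12(2\gamma W-\dot W)|\dot x|^2+L\big(|\dot x|^2-\langle g,x-z\rangle\big)\\&\le-\big(r-Cd_S(x)\big)L|g|.\end{aligned}$$

As $d_S(x(t))\to0$, it follows that $\int_0^\infty L|g|<+\infty$. Now $e^{\Gamma(t)}\dot x(t)=\dot x(0)-\int_0^te^\Gamma g$, so Fubini's theorem gives

$$\int_0^\infty|\dot x|\le L(0)|\dot x(0)|+\int_0^\infty L|g|<+\infty.\qquad\square$$

### 7.2. Necessity

Suppose that (1.5) fails, so that $\limsup Q/D=+\infty$. The free motions on the line are the functions $d-c\Sigma$. We show that an arbitrarily weak wall, placed just before the limit of such a motion, can send the particle back over any prescribed distance. Write $u_+=\max\{u,0\}$.

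**Lemma 7.4.** *Let $t_*\ge0$ and $c,\Delta,\eta>0$. There are $\kappa,d\in\,]0,\eta[$, times $t_*<t_0<t_1$, a number $c'>0$, and a solution of*

$$\ddot u+\gamma\dot u+\kappa u_+=0\quad\text{on }[t_*,+\infty[ \tag{7.2}$$

*such that*

$$u=d-c\Sigma\ \text{ on }[t_*,t_0],\qquad0\le u\le d\ \text{ on }[t_0,t_1],\qquad u=d-\Delta+c'\Sigma\ \text{ on }[t_1,+\infty[.$$

*Proof.* Fix $0<d_0<\min\{\eta,c\Sigma(t_*)\}$. For $0<d\le d_0$ and $\kappa>0$, let $u$ solve (7.2) with the same Cauchy data as $d-c\Sigma$ at $t_*$. Then

$$u(t)=d-c\Sigma(t)-\kappa\int_{t_*}^te^{-\Gamma(\tau)}\Big(\int_{t_*}^\tau e^\Gamma u_+\Big)d\tau,$$

and consequently

$$d-c\Sigma-\kappa dD\le u\le d. \tag{7.3}$$

The motion is free until the time $t_0$ defined by $c\Sigma(t_0)=d$. There $u(t_0)=0$ and $\dot u(t_0)=d/L(t_0)$.

On an interval where $u>0$ and $\gamma\le\sqrt\kappa$, the function $\chi=-\dot u/u$ satisfies

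$$\dot\chi=\chi^2-\gamma\chi+\kappa\ge(\chi^2+\kappa)/2.$$

Considering $\arctan(\chi/\sqrt\kappa)$, we see that such an interval has length at most $2\pi/\sqrt\kappa$. Since $\gamma\to0$, the function $u$ has a first zero $t_1>t_0$. By uniqueness, $\dot u(t_1)<0$. After $t_1$ the motion is free again: $u=u_\infty+c'\Sigma$, with $c'>0$ and $u_\infty=L(t_1)\dot u(t_1)$.

It remains to arrange that $\Lambda(d,\kappa):=d-u_\infty$ equals $\Delta$. Both zeros of $u$ are simple, so $\Lambda$ is continuous in $d$. Since $\frac d{dt}(u+L\dot u)=-\kappa Lu_+$, we also have

$$\Lambda(d,\kappa)=\kappa\int_{t_*}^\infty Lu_+.$$

First take $d=d_0$, and define $t_2$ by $c\Sigma(t_2)=d_0/2$. For $T>t_2$ and $\kappa=1/(4D(T))$, inequality (7.3) gives $u\ge d_0/4$ on $[t_2,T]$. Thus

$$\Lambda(d_0,\kappa)\ge\frac{d_0}{16}\,\frac{Q(T)-Q(t_2)}{D(T)}.$$

We can choose $T$ so that $\Lambda(d_0,\kappa)>\Delta$ and $\kappa<\eta$.

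Keep this $\kappa$ and let $d\to0$. Then $t_0\to+\infty$, so eventually $\gamma(t_0)\le\sqrt\kappa$. This gives $\Gamma(t_1)-\Gamma(t_0)\le2\pi$, and hence $L(t_1)\le e^{2\pi}L(t_0)$. The decay of the energy gives $|\dot u(t_1)|\le\dot u(t_0)$. Therefore $\Lambda(d,\kappa)\le(1+e^{2\pi})d\to0$. The intermediate value theorem provides the required $d$. □

*Proof of (iii)⇒(i).* We construct a divergent solution, first on the line. We add a sequence of ever weaker walls, a scheme that Morteza [15] uses in the plane. There the motion is produced by transverse oscillations; here it is produced by Lemma 7.4.

We define by induction convex functions $\varphi_n\ge0$ with Lipschitz derivative and zero set $[p_n,q_n]\supset[-\frac32,\frac32]$, together with solutions $\xi_n$ of $\ddot\xi+\gamma\dot\xi+\varphi_n'(\xi)=0$ on $\mathbb R_+$. For large $t$ these will satisfy $\xi_n=q_n-c_n\Sigma$ if $n$ is even, and $\xi_n=p_n+c_n\Sigma$ if $n$ is odd, with $c_n>0$. Start with $\varphi_0(\xi)=\frac12(|\xi|-2)_+^2$ and the solution that equals $2-\Sigma$ for large $t$.

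Let $n$ be even. Choose $T_n\ge n$, larger than the preceding times, such that $\xi_n=q_n-c_n\Sigma>1$ on $[T_n,+\infty[$. Apply Lemma 7.4 with $t_*=T_n$, $c=c_n$, $\Delta=q_n-p_n$ and some $\eta\le2^{-n-2}$. Set

$$p_{n+1}=p_n,\qquad q_{n+1}=q_n-d,\qquad\varphi_{n+1}(\xi)=\varphi_n(\xi)+\tfrac\kappa2(\xi-q_{n+1})_+^2.$$

On $[T_n,+\infty[$, the function $\xi_{n+1}=q_{n+1}+u$ stays in $[p_n,q_n]$, so it solves the equation for $\varphi_{n+1}$. It has the same Cauchy data as $\xi_n$ at $T_n$, and it equals $p_{n+1}+c'\Sigma$ for large $t$. Extend it backward as a solution on $\mathbb R_+$. Since $|\varphi'_{n+1}(\xi)-\varphi'_n(\xi)|\le\eta(|\xi|+2)$, Gronwall's lemma shows that

$$\|\xi_{n+1}-\xi_n\|_{\mathcal C^1([0,T_n])}\le2^{-n-2}$$

if $\eta$ was chosen small enough. For odd $n$ we use the mirror image of this step.

The sum of the numbers $d$ is at most $1/2$, and so is the sum of the numbers $\kappa$. Hence $\varphi_n$ converges in $\mathcal C^1_{loc}$ to a convex function $\varphi\ge0$ with Lipschitz derivative, whose zero set is a nondegenerate compact interval. The functions $\xi_n$ converge in $\mathcal C^1_{loc}$ to a solution $\xi$ for $\varphi$. It satisfies $(-1)^n\xi(T_n)\ge\frac12$, so it diverges.

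It remains to transfer this example to $S$. Let $\delta$ be the diameter of $S$. After an affine change of the variable $\xi$, and multiplication of $\varphi$ by the square of the scale factor, the zero set of $\varphi$ is $[0,\delta]$. Choose $z$ and a unit vector $e$ with $z,z+\delta e\in S$. Then $0\le\langle q-z,e\rangle\le\delta$ for all $q\in S$. Define

$$\Phi(q)=\varphi\big(\delta+d(q,S-\mathbb R_+e)\big)+\varphi\big(-d(q,S+\mathbb R_+e)\big).$$

This function is convex, and its zero set is $(S-\mathbb R_+e)\cap(S+\mathbb R_+e)=S$.

Each term has the form $\phi(d(q,A))$, where $A$ is closed and convex, $\phi'$ is Lipschitz and $\phi'(0)=0$. Its gradient is the composition of the Lipschitz maps $q\mapsto q-\operatorname{proj}_Aq$ and $v\mapsto\phi'(|v|)v/|v|$. So $\nabla\Phi$ is Lipschitz. Finally, $\nabla\Phi(z+\xi e)=\varphi'(\xi)e$ for every real $\xi$. Thus $z+\xi(t)e$ is a divergent solution of (E), which completes the proof of Theorem 7.1. □

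*Remark 7.5.* Condition (1.5) holds whenever $\gamma L$ is bounded, because $\frac d{dt}L^2=2L(\gamma L-1)$. For compact $S$, this contains the case $\gamma(t)=\alpha/t$, $\alpha>1$, of [15, Proposition 3.3]. On the other hand, suppose that

$$\gamma(t)=\frac1t+\frac{2}{t\log t}\quad\text{for large }t.$$

Then (1.1) holds and $L(t)=t\log t$, so (1.5) fails. For this damping and any compact convex $S$ with nonempty interior, all solutions converge when $\Phi$ satisfies (B). Yet some convex potential with Lipschitz gradient and the same set of minima has a divergent solution.
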